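# Minimax regret for continuum armed bandits of few variables, with fixed or changing coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits on $[0,1]^d$ whose reward in each round is an $\alpha$-Hölder function of $k$ unknown coordinates. When these coordinates never change, Tyagi and Gärtner bounded the regret by $n^{\frac{\alpha+k}{2\alpha+k}}(\log n\log d)^{\frac{\alpha}{2\alpha+k}}$ times a polynomial in $k$. We first remove both logarithms, in the stochastic and the adversarial model, and prove a matching lower bound. We then drop the assumption that the coordinates are fixed. Even if they change arbitrarily in every round, the minimax regret for $\alpha<1$ and large $n$ is of order
$$\big(Lk^{\alpha/2}\big)^{\frac{k}{2\alpha+k}}\binom dk^{\frac{2\alpha}{2\alpha+k}}n^{\frac{\alpha+k}{2\alpha+k}},$$
where $L$ is the Hölder constant and the implied constants depend only on $\alpha$. For $\alpha=1$ the same holds up to a factor $(\log\log n)^{3/(k+2)}$.

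## 1. Introduction

In a continuum armed bandit problem, a player picks a point of $[0,1]^d$ in each of $n$ rounds and sees only the reward of that point. The *regret* is the amount by which the player's total expected reward falls short of that of the best single point. Under smoothness alone, the number of rounds needed to make the average regret small is exponential in $d$. One remedy is to assume that each reward function depends on only $k\ll d$ *active* coordinates. We ask what it costs not to know them, and what it costs if they keep changing.

### Related Work

The one-dimensional problem goes back to Agrawal [3], and Kleinberg [4] found its rate up to a logarithm. For Lipschitz rewards in $d$ variables the rate is $n^{(d+1)/(d+2)}$ [5].

Tyagi and Gärtner [1] introduced the model studied here; see also [2]. Put $\nu=\frac{\alpha}{2\alpha+k}$. Their main theorem says that, for a fixed tuple of active coordinates, an algorithm based on perfect hashing has regret
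$$O\Big(n^{1-\nu}(\log n)^{\nu}\,k^{\nu(k+6)/2}\,(\log d)^{\nu}\Big)\tag{1.1}$$
with high probability over the hash family. They note that the INF algorithm [6] removes $\log n$ for bounded rewards. For tuples that change fewer than $S$ times they obtain (1.1) multiplied by $S^\nu$, which is vacuous when $S$ is of order $n$. They leave open the optimal dependence on $k$, $d$ and $S$.

Random search is known to be insensitive to irrelevant variables [8], and running a finite armed algorithm on randomly sampled arms is standard [9, 10]. For arbitrarily changing tuples, one can discretize and apply the linear bandit bound of [11]. This multiplies $n^{1-\nu}$ by $\big(d\binom dk\log n\big)^\nu$, and it is the best bound we know how to derive from earlier work. Other structured models include nonlinear combinatorial bandits [19] and contextual multi-index bandits [21].

### Our Contributions

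We strengthen (1.1) in two steps.

First, for a fixed tuple we obtain the optimal bound, which contains neither $\log n$ nor $d$. It also covers the unbounded rewards allowed in [1]. This step is elementary and rests on the sampling idea of [8–10].

Second, and mainly, we show that the rate $n^{1-\nu}$ does not need a fixed tuple at all (up to a power of $\log\log n$ when $\alpha=1$). The price is a factor $\binom dk^{2\nu}$, which is at most $d^{2\alpha}$, and we prove that this factor is necessary.

The upper bound uses the information-ratio method [13], minimax duality [14] and Tsallis potentials [15]. Its new ingredient is an inequality for Haar expansions, by which small perturbations of the played point separate the contributions of overlapping tuples. Multiscale methods appear in other bandit problems, for example in [16].

The lower bound hides a good point among many decoys. It draws on planting arguments for random constraint satisfaction [17] and is related to the search for planted cliques by adaptive queries [18].

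### Organization of the paper

Section 2 gives the model and the results. Section 3 treats a fixed tuple and Section 4 treats changing tuples. Section 5 lists what remains open. Appendix A proves a finite armed bound used in Section 3.

## 2. Problem Setup and Notation

For a $k$-element set $I\subseteq\{1,\dots,d\}$, called a *tuple*, write $x_I=(x_i)_{i\in I}$. The Euclidean norm is $\|\cdot\|$. In round $t$ the player chooses $x_t\in[0,1]^d$ and observes only $r_t(x_t)$, where
$$r_t(x)=g_t(x_{I_t}).$$

**Definition 1.** For $0<\alpha\le1$ and $L>0$, the class $\mathcal C$ consists of all $g:[0,1]^k\to\mathbb R$ with $|g(u)-g(v)|\le L\|u-v\|^\alpha$ for all $u,v$.

We use the two models of [1]. Their parameters are known to the player.

- *Stochastic model.* The tuple is fixed and the $g_t$ are i.i.d. with mean $\bar g\in\mathcal C$. For some $\zeta,s_0>0$ we have $\mathbb E e^{s(g_t(u)-\bar g(u))}\le e^{\zeta^2s^2/2}$ for all $u$ and all $|s|\le s_0$.
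- *Adversarial model.* The tuples $I_t$ and the $[0,1]$-valued functions $g_t\in\mathcal C$ are chosen before play begins.

The regret is
$$R(n)=\max_{x}\ \mathbb E\sum_{t=1}^n\big(r_t(x)-r_t(x_t)\big),$$
where the expectation includes all of the player's randomness. Throughout,
$$\nu=\frac{\alpha}{2\alpha+k}\le\frac1{k+2},\qquad \bar L=Lk^{\alpha/2},\qquad \Phi(n)=\bar L^{1-2\nu}n^{1-\nu}.$$
Every $g\in\mathcal C$ satisfies $|g(u)-g(v)|\le\bar L\|u-v\|_\infty^\alpha$. We set $\sigma=1$ in the adversarial model and $\sigma^2=\bar L^2+\zeta^2+s_0^{-2}$ in the stochastic model. Since $k^\nu\le2$, the factor $\sigma^{2\nu}$ is bounded in terms of $L,\zeta,s_0$ alone.

**Main results.** The first theorem settles the setting of (1.1).

**Theorem 1.** *Suppose the tuple is fixed and unknown. In both models, Algorithm 1 satisfies, for all $n$ and all $d\ge k$,*
$$R(n)\le21\,\sigma^{2\nu}\,\Phi(n).$$
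*Conversely, every player has worst-case regret at least $\frac1{160}\min\{n,\bar Ln,\Phi(n)\}$ in the adversarial model, and also in the stochastic model if $\zeta\ge1/2$.*

In the adversarial model $n$ and $\bar Ln$ are trivial upper bounds, so Theorem 1 determines the minimax regret up to a universal constant. The next two theorems place no restriction on the tuples.

**Theorem 2.** *Let $\Lambda=\min\{(1-\alpha)^{-1},\lceil\log_2\log_2(4n)\rceil\}$, where $1/0=\infty$. In the adversarial model with arbitrary $I_1,\dots,I_n$, some player guarantees*
$$R(n)\le C\,\Phi(n)\,\min\Big\{\Lambda^3\binom dk^2,\ d\binom dk\ln(2n)\Big\}^{\nu},$$
*where $C$ is a universal constant.*

**Theorem 3.** *There is a universal $c>0$ such that, in the setting of Theorem 2 and for all $n\ge n_0(d,k,\alpha,L)$, every player has worst-case regret at least $c\binom dk^{2\nu}\Phi(n)$.*

The second term of the minimum in Theorem 2 is the bound obtainable from [11]. It shows that Theorem 3 needs a condition on $n$.

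**Remark 1.** In [1] the Hölder condition is imposed only for $\|u-v\|\le\delta$. Our upper bounds cover that class. Such a function lies in $\mathcal C$ with constant $\max\{L,\delta^{-\alpha}\}$ if it is $[0,1]$-valued. In general, subdividing segments gives the constant $L\lceil\sqrt k/\delta\rceil^{1-\alpha}$.

## 3. Analysis for a fixed tuple

### 3.1. Upper bound on regret

The factor $\log d$ in (1.1) comes from building a set of arms that suits all tuples at once. It is enough to suit the active tuple, in expectation.

> **Algorithm 1.** For $T=1,2,4,\dots$:
>
> 1. Put $N_0=(T\bar L^2/\sigma^2)^{1-2\nu}$ and $N=\max\{1,\lfloor N_0\rfloor\}$.
> 2. Draw $N$ independent uniform points of $[0,1]^d$.
> 3. Run **MAB** on these points in rounds $T,\dots,2T-1$.

Here **MAB** is an $N$-armed algorithm whose regret over any $T'\le T$ initial rounds is at most $5\sigma\sqrt{NT}$. In the adversarial model we use INF, whose regret for rewards in $[0,1]$ is at most $\sqrt{8NT}$ ([6]; see [7, Theorem 5.7] for the constant). Padding with constant rewards extends this to $T'\le T$. In the stochastic model we have $N\le T$, and we use Lemma 7 of Appendix A.

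**Lemma 1.** *Over any initial part of phase $T$, the expected regret against any fixed point $x^*$ is at most $6\sigma^{2\nu}\Phi(T)$.*

*Proof.* Let $I$ be the active tuple and let $x'$ be the sampled point minimizing $U=\|x'_I-x^*_I\|_\infty$. Split the regret as $R_1+R_2$, where $R_1$ compares $x^*$ with $x'$ and $R_2$ compares $x'$ with the player.

For $0\le s\le1$, a uniform point of $[0,1]^k$ lies within sup-distance $s$ of $x_I^*$ with probability at least $s^k$. Hence $\mathbb P(U^k>v)\le(1-v)^N$ and $\mathbb EU^k\le1/(N+1)\le1/N_0$. By Jensen's inequality,
$$R_1\le T\bar L\,\mathbb EU^\alpha\le T\bar LN_0^{-\alpha/k}=\sigma^{2\nu}\Phi(T).$$
If $N=1$ then $R_2=0$. Otherwise, conditioning on the sample gives $R_2\le5\sigma\sqrt{N_0T}=5\sigma^{2\nu}\Phi(T)$. ∎

Since $1-\nu\ge1/2$ and $6/(1-2^{-1/2})<21$, summing over the phases proves the upper bound in Theorem 1.

### 3.2. Lower bound on regret

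**Constructing the environment.** All our lower bounds use the following construction. For $0\le s\le1/2$ let
$$F(\xi,s)=\min\Big\{\frac{\xi}{1-s},\frac{\xi+s}{1+s}\Big\},\qquad \xi\in[0,1].$$
This function is $1$-Lipschitz in $s$. For uniform $\xi$, its value has density $1-s$ on $[0,\frac12]$ and $1+s$ on $(\frac12,1]$.

Take a family $\mathcal J$ of tuples and functions $G_I\in\mathcal C$, $I\in\mathcal J$, with values in $[0,\frac12]$. In each round draw $I_t\in\mathcal J$ and $\xi_t\in[0,1]$ uniformly and independently, and put $g_t=F(\xi_t,G_{I_t})\in\mathcal C$. Let
$$f(x)=\frac1{|\mathcal J|}\sum_{I\in\mathcal J}G_I(x_I).$$
The mean reward at $x$ is $\frac12+\frac14f(x)$. The observation is equivalent to a sign $z_t\in\{\pm1\}$ with mean $f(x_t)$, together with an independent uniform variable.

We condition on these uniform variables and on the player's randomness. Thus we may assume that $x_t$ is a function of $z_1,\dots,z_{t-1}$. By averaging, a lower bound for this random sequence also holds for some deterministic sequence.

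Signs with means $s,s'\in[0,\frac12]$ have Kullback–Leibler divergence at most $\frac43(s-s')^2$. Suppose two laws $P,P'$ of the sign sequence have conditional means $s_t,s_t'\in[0,\frac12]$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P,P')^2\le\mathbb E_{P'}\sum_t(s_t-s'_t)^2.\tag{3.1}$$

We shall use the bumps $\varphi_a(u)=(\epsilon-L\|u-a\|^\alpha)_+$, which belong to $\mathcal C$. We also use that a ball of radius $y\sqrt k$ in $\mathbb R^k$ has volume at most $(5y)^k$. The next lemma is a standard argument in the style of [12].

**Lemma 2.** *Let $\mathcal J$ consist of $b$ disjoint tuples. For every player, some choice of the $G_I$ forces regret at least $\frac1{160}\min\{n,\bar Ln,b^{2\nu}\Phi(n)\}$.*

*Proof.* Put $\epsilon=\frac1{20}\min\{1,\bar L,b^{2\nu}\Phi(n)/n\}$. Draw $\theta\in[0,1]^d$ uniformly and let $G_I=\varphi_{\theta_I}$, so that $f(\theta)=\epsilon$. The support of a bump has volume at most $v=5^k(\epsilon/\bar L)^{k/\alpha}$. The choice of $\epsilon$ gives
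$$v\le\tfrac14,\qquad n\epsilon^2v/b^2\le5^k20^{-1/\nu}\le\tfrac1{1600}.$$

Let $N_I$ count the rounds in which $G_I$ is positive at the played point. If $G_I$ is replaced by zero, the plays are independent of $\theta_I$, and the same count has mean at most $nv$. By (3.1), in the true environment $\mathbb EN_I\le n(\frac14+\frac1{40})\le n/2$. The regret is therefore at least $\frac{\epsilon}{4b}\sum_I(n-\mathbb EN_I)\ge n\epsilon/8$. ∎

Rewards in $[0,1]$ satisfy the stochastic assumption with $\zeta=1/2$. Hence the case $b=1$ completes the proof of Theorem 1.

**Remark 2.** Let $S\le\min\{n,d/k\}$. Apply the case $b=1$ independently on $S$ blocks of $\lfloor n/S\rfloor$ rounds, using disjoint tuples. One point is optimal for all blocks, so the regret is $\Omega(\min\{n,\bar Ln,S^\nu\Phi(n)\})$. In this range the factor $S^\nu$ of [1] is optimal.

## 4. Analysis for the general case, with changing tuples

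### 4.1. Upper bound on regret

In this subsection $m=\binom dk$ and $I$ ranges over all tuples. Let $M$ be a power of two with $2\le M\le n$, and put
$$\mathcal G=\{1/M,\dots,1\},\qquad\mathcal X=\mathcal G^d,\qquad K=M^k.$$
Let $\mathcal V$ be the span of the functions on $\mathcal X$ that depend on at most $k$ coordinates. Then $\dim\mathcal V\le mK$.

**Constructing the playing distribution.** Cut $\mathcal G$ into consecutive blocks of $2^s$ points, called *intervals of order $s$*. A *cube of order $s$* is a product of such intervals. For a distribution $p$ on $\mathcal X$, let $p_I$ be its marginal on $I$. Let $p^{(s)}$ be obtained by averaging $p$ over each cube of order $s$.

Fix an integer $0\le\ell\le\lceil\log_2\log_2M\rceil$ and set
$$\omega=\frac1{3\Lambda},\qquad\eta=\frac\omega k,\qquad\gamma_s=\frac\omega4\,2^{-s(\alpha+\omega)}\quad(1\le s\le\ell).$$
Then
$$\sum_s\gamma_s2^{s\alpha}\le\frac{\omega}{4(2^\omega-1)}\le\frac12.\tag{4.1}$$
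To $p$ we associate the distribution
$$q=\Big(1-\sum_s\gamma_s\Big)p+\sum_s\gamma_sp^{(s)}\ \ge\ p/2,$$
and we write $\|f\|_q^2=\sum_xq(x)f(x)^2$.

**Separation property.** For an interval of order at least $1$, its Haar function is $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. A *box on $I$* is a product $D=\prod_{i\in I}D_i$ of intervals with orders in $\{1,\dots,\ell\}$. Its *width* is the largest of these orders, and $|D|$ is its number of points. Let $h_D(x)$ be the product over $i\in I$ of the Haar function of $D_i$ evaluated at $x_i$.

The functions $h_D$ are orthogonal under the uniform distribution. Their span $\mathcal W\subseteq\mathcal V$ has dimension $mK(1-2^{-\ell})^k$, so
$$\dim\mathcal V-\dim\mathcal W\le mkK2^{-\ell}.\tag{4.2}$$
For $f=\sum_Dc_Dh_D\in\mathcal W$, let $f_I$ collect the terms with boxes on $I$, so that $f(x)=\sum_If_I(x_I)$. For $a\in\mathcal G^k$, let $Q_s(a)$ be the $k$-dimensional cube of order $s$ containing $a$.

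The components $f_I$ may nearly cancel under $p$. The next lemma limits their cancellation under $q$.

**Lemma 3.** *If $p>0$ and $f\in\mathcal W$, then $f_I(a)^2\le w_I(a)\|f\|_q^2$, where*
$$w_I(a)=\sum_{s=1}^\ell\frac{k\,2^{s(k-1)}}{\gamma_s\,p_I(Q_s(a))}.$$
*Moreover, $\sum_ap_I(a)\,(Kp_I(a))^\eta\,w_I(a)\le6kK/\omega^2$.*

*Proof.* Let $f_{I,s}$ collect the terms of $f_I$ of width $s$. Let $Q\subseteq\mathcal X$ be any cube of order $s$ whose projection on $I$ is $Q_s(a)$.

A box $D$ on $I$ of width $s$ that contains $a$ lies inside $Q_s(a)$. On $Q$, the function $h_D$ is orthogonal to every other $h_{D'}$. For $D'$ on $I$, this follows from global orthogonality. For $D'$ on $I'\ne I$, sum over a coordinate in $I\setminus I'$. The mean of $h_D^2$ on $Q$ is $|D|2^{-sk}$.

The sum of $1/|D|$ over these boxes is at most $k2^{-s}(\sum_{j\ge1}2^{-j})^{k-1}=k2^{-s}$. The Cauchy–Schwarz and Bessel inequalities therefore give
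$$f_{I,s}(a)^2\le k2^{s(k-1)}\cdot\frac1{|Q|}\sum_{x\in Q}f(x)^2.$$
Multiplying by $p(Q)$ and summing over these cubes $Q$ yields
$$p_I(Q_s(a))\,f_{I,s}(a)^2\le k2^{s(k-1)}\|f\|_{p^{(s)}}^2.$$
Since $\sum_s\gamma_s\|f\|^2_{p^{(s)}}\le\|f\|_q^2$, Cauchy–Schwarz over $s$ proves the first claim.

There are $K2^{-sk}$ cubes $Q'$ of order $s$ in $\mathcal G^k$. By concavity,
$$\sum_a\frac{p_I(a)^{1+\eta}}{p_I(Q_s(a))}\le\sum_{Q'}p_I(Q')^\eta\le(K2^{-sk})^{1-\eta}.$$
So the sum in the second claim is at most
$$\frac{4kK}\omega\sum_{s=1}^\ell2^{-s(1-\alpha-2\omega)}.$$
If $\Lambda=(1-\alpha)^{-1}$, then $1-\alpha-2\omega=\omega$ and the last sum is at most $1/(\omega\ln2)$. Otherwise $\Lambda\ge\ell$, and it is at most $2^{2/3}\Lambda\le1/\omega$. ∎

Let $(\Delta_x)_{x\in\mathcal X}$ be functions in $\mathcal V$. Put $\Delta_{I,a}=\mathbb E_{X\sim p}[\Delta_X\mid X_I=a]$ and
$$\mathcal I_1=\sum_{I,a}K^{-\eta}p_I(a)^{1-\eta}\|\Delta_{I,a}\|_q^2,\qquad\mathcal I_2=\sum_xp(x)\|\Delta_x\|_q^2,$$
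omitting terms with $p_I(a)=0$.

**Lemma 4.** *For every distribution $p$ on $\mathcal X$,*
$$\sum_xp(x)\Delta_x(x)\le\sqrt{6mkK\omega^{-2}\,\mathcal I_1}+\sqrt{2mkK2^{-\ell}\,\mathcal I_2}.$$
*If $\ell=0$, the first term may be omitted.*

*Proof.* By continuity we may assume $p>0$. Let $\Pi$ be the $L^2(q)$-orthogonal projection of $\mathcal V$ onto $\mathcal W$. By linearity and Lemma 3,
$$\sum_xp(x)(\Pi\Delta_x)(x)=\sum_{I,a}p_I(a)\,(\Pi\Delta_{I,a})_I(a)\le\sum_{I,a}p_I(a)\sqrt{w_I(a)}\,\|\Delta_{I,a}\|_q.$$
Cauchy–Schwarz and the second claim of Lemma 3 bound this by the first term. If $\ell=0$, then $\Pi=0$.

Let $(e_j)$ be an $L^2(q)$-orthonormal basis of the orthogonal complement of $\mathcal W$ in $\mathcal V$. Then
$$(\Delta_x-\Pi\Delta_x)(x)\le\|\Delta_x\|_q\Big(\sum_je_j(x)^2\Big)^{1/2}.$$
By $p\le2q$ and (4.2), we have $\sum_xp(x)\sum_je_j(x)^2\le2mkK2^{-\ell}$. Cauchy–Schwarz gives the second term. ∎

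**Lemma 5.** *Some player has, against every adversarial sequence,*
$$R(n)\le\tfrac32n\bar LM^{-\alpha}+25\,mk\sqrt{nK\omega^{-3}}+10\sqrt{nmkK2^{-\ell}d\ln M}.$$
*If $\ell=0$, the middle term may be omitted.*

*Proof.* Let $X^*$ be a best point of $\mathcal X$ for the whole sequence. Split the regret as $R_1+R_2$, where $R_1\le n\bar LM^{-\alpha}$ compares the optimum with $X^*$, and $R_2$ is the regret against $X^*$.

*Reduction to a prior.* The player plays in $\mathcal X$. After each round it draws a sign $z_t$ with mean $r_t(x_t)/3$ and forgets the reward. There are finitely many deterministic rules mapping past signs to plays, and $R_2$ is bounded. By the minimax theorem, it suffices to bound the average of $R_2$ under an arbitrary finitely supported prior on reward sequences, using a player who knows the prior.

*One round.* Condition on the plays and signs before round $t$. Let $p$ be the posterior law of $X^*$, and play $x_t\sim q$. Put
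$$\bar r=\mathbb E\,r_t,\qquad\Delta_x=\mathbb E[r_t\mid X^*=x]-\bar r\in\mathcal V,$$
with $\Delta_x=0$ if $p(x)=0$. The expected regret of this round is
$$\sum_xp(x)\Delta_x(x)+\sum_x(p(x)-q(x))\,\bar r(x).\tag{4.3}$$
On a cube of order $s$, the function $\bar r$ varies by at most $\bar L(2^s/M)^\alpha$. By (4.1), the second sum is at most $\frac12\bar LM^{-\alpha}$.

*The potentials.* Consider an event $E$ determined by $X^*$, with current probability $\pi>0$, and put $\Delta_E=\mathbb E[r_t\mid E]-\bar r$. By Bayes' rule, its next probability is
$$\pi'=\pi\Big(1+\frac{z_t\Delta_E(x_t)}{3+z_t\bar r(x_t)}\Big).$$
Thus $\mathbb E\pi'=\pi$, $\pi'\le\frac32\pi$ and $\mathbb E(\pi'-\pi)^2\ge\pi^2\|\Delta_E\|_q^2/16$. If $\psi$ is concave and $|\psi''|$ is decreasing, Taylor's theorem gives
$$\psi(\pi)-\mathbb E\psi(\pi')\ge\tfrac1{32}\,\big|\psi''(\tfrac32\pi)\big|\,\pi^2\|\Delta_E\|_q^2.$$

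First take $\psi(\pi)=K^{-\eta}\pi^{1-\eta}/\eta$ and sum over the events $\{X_I^*=a\}$. The resulting potential lies in $[0,m/\eta]$. Since $\eta\le1/3$, its expected decrease is at least $\mathcal I_1/100$.

Next take $\psi(\pi)=-\pi\ln\pi$ and sum over the events $\{X^*=x\}$. This potential lies in $[0,d\ln M]$, and its expected decrease is at least $\mathcal I_2/48$.

Summing over the rounds, we obtain
$$\sum_t\mathbb E\,\mathcal I_1\le100\,mk/\omega,\qquad\sum_t\mathbb E\,\mathcal I_2\le48\,d\ln M.$$
Now apply Lemma 4 to (4.3), sum over $t$ and use Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Let $\Theta$ be the minimum in the theorem. Use Lemma 5 with the better of $\ell=0$ and $\ell=\lceil\log_2\log_2M\rceil$. Since $d\le km$, this gives
$$R(n)\le\tfrac32n\bar LM^{-\alpha}+C'k\sqrt{\Theta nM^k}$$
for a universal $C'$. Put $M_0=(n\bar L^2/(k^2\Theta))^{1/(2\alpha+k)}$, so that
$$Z:=n\bar LM_0^{-\alpha}=k\sqrt{\Theta nM_0^k}=(k^2\Theta)^\nu\Phi(n)\le4\Theta^\nu\Phi(n).$$
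If $2\le M_0\le n$, take for $M$ the largest power of two not exceeding $M_0$. Then $R(n)\le(3+C')Z$. If $M_0<2$, every player has $R(n)\le n\bar L\le2Z$. If $M_0>n$, every player has $R(n)\le n\le2Z$. ∎

### 4.2. Lower bound on regret

Let $b=\lfloor d/k\rfloor$. In this subsection $m=b^k$. Since $\binom dk\le(2e)^km$ and $k\nu\le1$, it suffices to prove a lower bound $c\,m^{2\nu}\Phi(n)$. Lemma 2 does so if $k=1$. It also does so if $b\le20$, because then $m^{2\nu}\le400$. We therefore assume $k\ge2$ and $b>20$.

Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $d,k,\alpha,L$ fixed. They are uniform over players.

With overlapping tuples, a single bump per tuple is not enough: finding one bump reveals $k-1$ coordinates of several others. We add random decoy bumps, so that a small fraction of the true bumps cannot be recognized as true.

**Constructing the adversary.** Take $k$ disjoint groups of $b$ coordinates and ignore the remaining coordinates. Let $\mathcal J$ consist of the $m$ tuples with one coordinate in each group. Set
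$$M=\Big\lceil\big(10^9\,8^k\,n\bar L^2/m^2\big)^{\frac1{2\alpha+k}}\Big\rceil,\qquad\epsilon=\bar LM^{-\alpha},\qquad\tau=\Big(\frac m{1000\,\epsilon}\Big)^2,$$
$$\beta=5kb/m,\qquad\rho=M^{-\beta}.$$
For large $n$ we have $\epsilon\le1/2$ and
$$\frac{8^kn}{\tau M^k}\le10^{-3},\qquad m\tau=o(n),\qquad n\epsilon\ge10^{-4}m^{2\nu}\Phi(n).\tag{4.4}$$

Let $\mathcal G=\{1/M,\dots,1\}$. An *entry* is a pair $(I,a)\in\mathcal J\times\mathcal G^k$. A set $B$ of entries defines the functions
$$G_I=\max\{\varphi_a:(I,a)\in B\}\in\mathcal C,$$
with $\max\emptyset=0$. Let $f_B$ be the corresponding function $f$ of Section 3.2. It takes values in $[0,\epsilon]$.

Let $B$ contain each entry independently with probability $\rho$. Independently draw $\theta$ uniformly from $\mathcal G^{kb}$, and let $A^+=\{(I,\theta_I):I\in\mathcal J\}$ be the set of *planted* entries. The adversary uses $B\cup A^+$, so the maximal value $\epsilon$ is attained at $\theta$.

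**Heavy entries.** A point $x$ *touches* $(I,a)$ if $\varphi_a(x_I)>0$, that is, if $\|x_I-a\|<\sqrt k/M$. Comparing volumes, at most $(5y+\frac52)^k$ points of $\mathcal G^k$ lie within distance $y\sqrt k/M$ of any given point. In particular, $x$ touches at most $8^k$ entries of each tuple.

An entry is *heavy at time $t$* if more than $\tau$ of the plays $x_1,\dots,x_t$ touch it. This is determined by $z_1,\dots,z_{t-1}$. For a set $A$ of entries, let $T_A$ be the first time at which at least $m/100$ of them are heavy, with $T_A=n+1$ if there is no such time.

Let $P_0$ be the law of $(B,z)$ when the signs have means $f_B(x_t)$, so that nothing is planted. The next lemma says that planting cannot be detected before time $T_A$.

**Lemma 6.** *Fix an entry $(I,a)$. Let $\theta$ be uniform subject to $\theta_I=a$, and put $A=A^+\setminus\{(I,a)\}$. There are laws $Q_A$ of $(B,z)$ with the following properties.*

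1. *Under $Q_A$, the signs before time $T_A$ have the same law as in the environment $B\cup A$ with random $B$.*
2. *$\mathrm{TV}(\mathbb E_\theta Q_A,P_0)=o(1)$, uniformly in $(I,a)$.*

*Proof.* Let $H_A$ be the set of entries of $A$ that are heavy at time $T_A-1$, so that $|H_A|<m/100$. Put $A_t=A$ for $t<T_A$ and $A_t=H_A$ for $t\ge T_A$.

Define $Q_A$ as follows. Draw a set $B^\circ$ containing each entry outside $A$ independently with probability $\rho$. Draw the signs successively with means $f_{B^\circ\cup A_t}(x_t)$. Finally, set $B=B^\circ\cup H_A$.

Property 1 is immediate. The density of $Q_A$ with respect to $P_0$ is
$$\mathcal L=\frac{\mathbf 1\{B\cap A=H_A\}}{\rho^{|B\cap A|}(1-\rho)^{|A\setminus B|}}\prod_{t=1}^n\frac{1+z_tf_{B\cup A_t}(x_t)}{1+z_tf_B(x_t)}.$$
Let $\theta'$ be an independent copy of $\theta$, and mark the objects built from it with primes. Write $\mathbb E_0$ for expectation under $P_0$, and $\mathbb E$ for expectation over $P_0$, $\theta$ and $\theta'$ together. Since $\mathbb E_0(\mathbb E_\theta\mathcal L-1)^2=\mathbb E\,\mathcal L\mathcal L'-1$, it suffices to prove that $\mathbb E\,\mathcal L\mathcal L'\le1+o(1)$.

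*Step 1: bounding the density.* Define
$$u_t=\big(f_{B\cup A_t}(x_t)-f_B(x_t)\big)\,\mathbf 1\{\text{no entry of }A\setminus B\text{ is heavy at time }t\},$$
$$W=\prod_t\Big(1+\frac{z_tu_t}{1+z_tf_B(x_t)}\Big),\qquad V=\rho^{-|B\cap A|}\,\mathbf 1\{|B\cap A|<m/100\}.$$
On the event $B\cap A=H_A$, the indicator in $u_t$ has no effect: it equals $1$ for $t<T_A$, and the difference vanishes for $t\ge T_A$. Hence $\mathcal L\le2VW$ for large $n$.

The quantity $u_t$ is at most $\epsilon/m$ times the number of entries of $A$ that are touched by $x_t$ and not heavy at time $t$. Therefore
$$0\le u_t\le\epsilon,\qquad\sum_tu_t\le\epsilon\tau,\qquad\sum_tu_t^2\le\epsilon^2\tau=O(1).\tag{4.5}$$
Given $B$ and the past, the $t$-th factor of $W$ has $P_0$-mean $1$ and differs from $1$ by at most $2u_t$. Its conditional fourth moment is thus $1+O(u_t^2)$, and (4.5) gives
$$\mathbb E_0[W^4\mid B]=O(1).\tag{4.6}$$

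For each of the at most $4^m$ possible values $Y$ of $B\cap(A\cup A')$, the probability of that value is at most $\rho^{|Y|}$. Also $|Y\cap A|+|Y\cap A'|=|Y|+|Y\cap A\cap A'|$. It follows that
$$\mathbb E_0VV'\le4^m\rho^{-\min\{m/100,\ |A\cap A'|\}}.\tag{4.7}$$

*Step 2: close pairs.* Call $\theta,\theta'$ *close* if $|\theta_i-\theta'_i|<2\sqrt k/M$ for some $i\notin I$. This has probability $O(1/M)$. If they agree in no coordinate outside $I$, then $A\cap A'=\emptyset$.

Suppose they agree in exactly $h\ge1$ coordinates outside $I$, which has probability $O(M^{-h})$. By the AM–GM inequality over the $k$ groups,
$$|A\cap A'|\le(1+h/k)^k-1\le h(1+h/k)^{k-1}.$$
If $h>kb/20$, then $\beta m/100<h$. If $h\le kb/20$, then $1+h/k<b/10$, and so
$$\beta|A\cap A'|<5k\,10^{1-k}h\le h.$$
In both cases the right side of (4.7) is $o(M^h)$. Consequently
$$\mathbb E[VV'\mathbf 1_{\rm close}]=o(1),\qquad\mathbb E\,VV'=O(1).\tag{4.8}$$
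Together with (4.6), this gives $\mathbb E[\mathcal L\mathcal L'\mathbf 1_{\rm close}]=o(1)$.

*Step 3: the other pairs.* Suppose $\theta,\theta'$ are not close. Then, for every tuple $J\ne I$ in $\mathcal J$, no point touches both $(J,\theta_J)$ and $(J,\theta'_J)$. Write $f_t=f_B(x_t)$. On the event $\mathcal L\mathcal L'>0$ we have
$$f_{B\cup A_t\cup A'_t}(x_t)=f_t+u_t+u'_t\le\tfrac12,$$
and hence
$$\frac{(1+z_t(f_t+u_t))(1+z_t(f_t+u'_t))}{(1+z_tf_t)(1+z_t(f_t+u_t+u'_t))}\le1+4u_tu_t'.$$

Put $\Gamma=\sum_tu_tu'_t$. The last inequality shows that $\mathcal L\mathcal L'e^{-4\Gamma}$ is at most the $P_0$-density of the following probability law: draw $B^\circ$ outside $A\cup A'$, draw the signs with means $f_{B^\circ\cup A_t\cup A_t'}(x_t)$, and set $B=B^\circ\cup H_A\cup H_{A'}$. Thus $\mathbb E_0[\mathcal L\mathcal L'e^{-4\Gamma}]\le1$, and so
$$\mathbb E_0\,\mathcal L\mathcal L'\le1+4\,\mathbb E_0[\mathcal L\mathcal L'\Gamma].$$

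*Step 4: the interaction term.* It remains to show that $\mathbb E[\mathcal L\mathcal L'\Gamma]=o(1)$. By (4.5), $\Gamma=O(1)$. Cauchy–Schwarz, (4.6) and (4.8) give
$$\mathbb E[\mathcal L\mathcal L'\Gamma]\le4\,\mathbb E[VV'W^2W'^2]^{1/2}\,\mathbb E[VV'\Gamma^2]^{1/2}=O\big(\mathbb E[VV'\Gamma]^{1/2}\big).$$

Let $\bar V=\mathbb E_\theta V$, and for each entry $e$ let $v_e=\mathbb E_\theta[V\mathbf 1\{e\in A\}]$. Since $x_t$ touches at most $8^km$ entries, $\mathbb E_\theta[Vu_t]\le8^k\epsilon\max_ev_e$. By (4.5), $\sum_t\mathbb E_\theta[Vu_t]\le\epsilon\tau\bar V$. Therefore
$$\mathbb E[VV'\Gamma]=\mathbb E_0\sum_t\big(\mathbb E_\theta[Vu_t]\big)^2\le8^k\epsilon^2\tau\,\big(\mathbb E_0\bar V^2\big)^{1/2}\Big(\mathbb E_0\sum_ev_e^2\Big)^{1/2}.$$
Here $\epsilon^2\tau=O(1)$ and $\mathbb E_0\bar V^2=\mathbb E\,VV'=O(1)$. Finally, by (4.8),
$$\mathbb E_0\sum_ev_e^2=\mathbb E\big[VV'\,|A\cap A'|\big]\le m\,\mathbb E[VV'\mathbf 1_{\rm close}]=o(1).\qquad∎$$

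*Proof of Theorem 3.* We first show that, with good probability, few planted entries become heavy. For $I\in\mathcal J$ put $e=(I,\theta_I)$ and $A=A^+\setminus\{e\}$. Let $E_I$ be the event that $e$ is heavy at time $\min\{T_A,n\}$.

Given $B$ and $\theta$, the event $E_I$ is determined by the signs observed before $e$ becomes heavy. During that period, the means in the environments $B\cup A^+$ and $B\cup A$ differ in at most $\tau$ rounds, each time by at most $\epsilon/m$. Apply (3.1) with all later means set to zero. It shows that removing $e$ from the planted set changes the probability of $E_I$ by at most $\sqrt\tau\,\epsilon/m=10^{-3}$.

The event $E_I$ is also determined by the signs before $T_A$, and it implies that $e$ is heavy at time $n$. By Lemma 6, its probability in the environment $B\cup A$, given $\theta_I=a$, is at most
$$P_0\big((I,a)\text{ is heavy at time }n\big)+o(1).$$
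At most $8^kn/\tau$ entries of the tuple $I$ ever become heavy. Averaging over $a$ and using (4.4), we obtain $\mathbb P(E_I)\le2\cdot10^{-3}+o(1)$ in the true environment.

If $T_{A^+}\le n$, then at least $m/100$ of the events $E_I$ occur. By Markov's inequality,
$$\mathbb P(T_{A^+}\le n)\le\tfrac15+o(1).$$

Next we show that the decoys alone contain no good point. Suppose some $x$ touches entries of $B$ in at least $m/4$ tuples, and round $x$ to a point $x'\in\mathcal G^{kb}$. For each of those tuples $I$, the set $B$ contains one of the at most $13^k$ entries $(I,a)$ with $\|a-x'_I\|\le2\sqrt k/M$. By independence across tuples and a union bound, such an $x$ exists with probability at most
$$M^{kb}\,2^m\,(13^k\rho)^{m/4}=O(M^{-kb/4})=o(1).$$

Thus, with probability at least $\frac45-o(1)$, no such $x$ exists and $T_{A^+}>n$. On this event, consider a play with $f_{B\cup A^+}(x_t)>\epsilon/2$. It touches entries of $B\cup A^+$ in more than $m/2$ tuples, and hence touches more than $m/4$ planted entries. One of these never becomes heavy. There are therefore at most $m\tau=o(n)$ such plays.

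Every other play loses at least $\epsilon/8$ in mean reward against $\theta$, and no play ever gains against $\theta$. The expected regret is thus at least $(\frac45-o(1))\,n\epsilon/8$, and (4.4) completes the proof. ∎

## 5. Concluding Remarks

Not knowing a fixed set of active coordinates costs only a constant factor in regret. Letting the coordinates change arbitrarily keeps the exponent of $n$ and, for $\alpha<1$ and large $n$, costs a factor of order $\binom dk^{2\nu}$.

**Future work.** Three questions remain for changing tuples.

- For $\alpha=1$, Theorems 2 and 3 differ by a factor $(\log\log n)^{3/(k+2)}$, which we have not removed.
- The player of Theorem 2 comes from the minimax theorem, and we do not have an efficient implementation.
- Theorem 3 is asymptotic. For $k\ge2$ and moderate $n$, a gap in $d$ remains between Lemma 2 and Theorem 2.

## Appendix A. A finite armed routine for unbounded rewards

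The stochastic model controls exponential moments only for $|s|\le s_0$, so we prove the bound we need directly. An exploration bonus inversely proportional to the number of plays also appears in [20].

**Lemma 7.** *Consider $N\le T$ arms in the stochastic model, and put $\kappa=\sigma\sqrt{T/N}$. Play each arm once. Afterwards, play an arm maximizing its empirical mean plus $\kappa/s$, where $s$ is its number of plays so far. The regret over any $T'\le T$ initial rounds is at most $5\sigma\sqrt{NT}$.*

*Proof.* Let $\mu_i$ be the mean of arm $i$, and let $*$ denote a best arm. Let $Z_i(s)$ be the sum of the first $s$ centered rewards of arm $i$. For $0\le\lambda\le s_0$ and either sign, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P\big(\exists s:\ \pm\lambda Z_i(s)-s\zeta^2\lambda^2/2\ge v\big)\le e^{-v}.\tag{A.1}$$

Put $\Xi=\sup_{s\ge1}(-Z_*(s)-\kappa)_+/s$. For $y>0$, taking $\lambda=\min\{s_0,y/\zeta^2\}$ in (A.1) gives $\mathbb P(\Xi>y)\le e^{-\lambda(\kappa+y/2)}$. Integrating over $y$,
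$$\mathbb E\,\Xi\le\zeta^2/\kappa+2e^{-s_0\kappa}/s_0\le\sigma^2/\kappa.$$
Put $Y_i=\sup_{s\ge0}(Z_i(s)-s\sigma^2/\kappa)$. Taking $\lambda=1/\kappa\le s_0$ in (A.1) gives $\mathbb EY_i\le\kappa$.

Suppose arm $i$ is played $s+1\ge2$ times. At its last play, its index is at least that of the best arm, which is at least $\mu_*-\Xi$. Hence
$$s(\mu_*-\mu_i)\le s\,\Xi+\kappa+Z_i(s)\le s(\Xi+\sigma^2/\kappa)+\kappa+Y_i.$$
The first play of each arm costs at most $\bar L\le\sigma$. Summing over the arms, the regret is at most $N\sigma+2T\sigma^2/\kappa+2N\kappa\le5\sigma\sqrt{NT}$. ∎
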